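# A short proof of the small-feedback bound in expensive control of long-time averages using sum of squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Huang, Jin, Lasagna, Chernyshenko and Tutty (arXiv:1602.05913). The theorem says that if their sum-of-squares design predicts a first-order decrease in the bound on a long-time average cost, then any fixed fraction of that decrease is guaranteed at sufficiently small control amplitude $\epsilon$. As in the original proof, the closed-loop trajectories are confined to a compact set independent of $\epsilon$. The original argument splits this set into two regions and uses a limiting argument to choose the splitting. Here both steps are replaced by one inequality, which uses the multiplier already computed in the design. The proof also gives an explicit range of $\epsilon$ and an explicit second-order remainder. An example shows that neither can be improved in general, and that boundedness for each $\epsilon$ separately is not enough.

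## 1 Introduction

When a system is too costly to stabilize, a natural aim of feedback is to lower the long-time average of a cost. In [1] it was proposed to bound such averages by means of a tunable function and sum-of-squares (SOS) optimization, and to choose the control that minimizes the bound. In [2], bounds obtained from differentiable tunable functions were shown to be arbitrarily sharp on compact forward-invariant sets. The joint search for the control and the tunable function is, however, non-convex. In [3] it was treated iteratively. In [4, 5] it was reduced to successive convex problems by an expansion in the control amplitude $\epsilon$.

The expansion is justified by Theorem 1 of [5], whose predecessor is Theorem 2 of [4]. The difficulty is to control the sign of $F_0+\epsilon F_1$, where the design produces polynomials with $F_0\le0$ and $F_1\le S_0F_0$, and the multiplier $S_0$ may have either sign. The proofs in [4, 5], which are the only ones we know of, follow the same route. They discard $S_0$ and keep only the consequence that $F_1\le0$ where $F_0=0$. They then maximize $F_1$ over a shrinking family of neighbourhoods of this zero set, pass to the limit, select one neighbourhood, and make separate estimates inside and outside it.

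None of these steps is needed if the multiplier is kept. On a compact set $1+\epsilon S_0\ge0$ for small $\epsilon$, and therefore

$$F_0+\epsilon F_1\le(1+\epsilon S_0)F_0\le0. \tag{1}$$

Apart from the expansion and time averaging common to both arguments, this is the whole proof.

The optimization problems, the tunable function and its expansion are taken from [4, 5], and the averaging argument from [1]. Combining inequalities with non-negative multipliers is the classical $S$-procedure [6]. The closest antecedent of (1) is Theorem 1 of [4], where the multipliers are required to be SOS, so that every term of the expansion is non-positive. The observation added here is that only $1+\epsilon S_0$ needs a sign.

Section 2 recalls the two elementary facts that are used. The theorem is stated in Section 3 and proved in Appendix A. Section 4 carries it over to systems that depend on the rate of change of the control. Section 5 examines the constants and the boundedness assumption on an example, and Section 6 concludes.

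## 2 Background

### 2.1 SOS of polynomials

A polynomial is SOS if it is a finite sum of squares of real polynomials. Constraints of this kind can be handled by semidefinite programming [7]. We use only the fact that an SOS polynomial is non-negative.

### 2.2 Bound estimation of long-time average cost

Let $\mathbf x(t)$, $t\ge0$, be a trajectory with input $\mathbf u(t)$. The long-time average of a continuous cost $\Phi$ is

$$\bar\Phi=\limsup_{T\to\infty}\frac1T\int_0^T\Phi(\mathbf x(t),\mathbf u(t))\,dt .$$

We say that the trajectory is *confined to* a compact set $\mathcal D$ if $\mathbf x(t)\in\mathcal D$ for all $t$ beyond some $t_0$. For such a trajectory and a polynomial $V$,

$$\dot V+\Phi\le C\ \text{ for } t\ge t_0\quad\Longrightarrow\quad\bar\Phi\le C. \tag{2}$$

Indeed, $\int_{t_0}^T\Phi\,dt\le C(T-t_0)+2\max_{\mathcal D}|V|$, and it remains to divide by $T$ and let $T\to\infty$.

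## 3 Expensive control of long-time averages of polynomial systems

### 3.1 Problem formulation

The system and the cost studied in [5] are

$$\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf G(\mathbf x)\mathbf u,\qquad \mathbf x\in\mathbb R^n,\quad\mathbf u\in\mathbb R^m, \tag{3}$$

$$\Phi(\mathbf x,\mathbf u)=\Phi_0(\mathbf x)+\frac{\mathbf u^T\Psi(\mathbf x)\mathbf u}{\epsilon}. \tag{4}$$

Here $\mathbf f$, $\mathbf G$, $\Phi_0$ and $\Psi$ are polynomial, $\Psi$ is symmetric positive definite, and $\epsilon>0$.

Throughout, the closed-loop trajectories under consideration are confined to a compact set $\mathcal D$ that does not depend on $\epsilon$. In [5] this assumption is not written in the statement of the theorem. It enters in Appendix A of that paper, where a fixed domain $\mathcal D$ containing the trajectories is introduced and polynomials are taken to have finite maxima on it. Section 5.3 shows that the theorem is false if the assumption is dropped.

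### 3.2 Bound for the small-feedback controller

For polynomials $V_0$, $V_1$, a polynomial vector $\mathbf u_1$ and constants $C_0$, $C_1$, put

$$\begin{aligned}
F_0&=\mathbf f\cdot\nabla V_0+\Phi_0-C_0,\\
F_1&=\mathbf f\cdot\nabla V_1+\mathbf G\mathbf u_1\cdot\nabla V_0+\mathbf u_1^T\Psi\mathbf u_1-C_1 .
\end{aligned} \tag{5}$$

The design of [5] solves two problems in turn, over polynomials of prescribed degrees:

$$\begin{aligned}
O_0:&\quad\min_{V_0,\,C_0}C_0\quad\text{s.t. } -F_0\text{ is SOS},\\
O_1:&\quad\min_{V_1,\,\mathbf u_1,\,S_0,\,C_1}C_1\quad\text{s.t. } -F_1+S_0F_0\text{ is SOS}.
\end{aligned}$$

In $O_1$ the pair $(V_0,C_0)$ is the one obtained from $O_0$, and the polynomial $S_0$ is not restricted in sign. We omit the subscript "SOS" that [5] attaches to the solutions. The constraints give

$$F_0\le0,\qquad F_1\le S_0F_0. \tag{6}$$

Since polynomials are bounded on $\mathcal D$, there are constants $s,r>0$ such that

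$$S_0\ge-s,\qquad R:=\mathbf G\mathbf u_1\cdot\nabla V_1\le r\qquad\text{on }\mathcal D. \tag{7}$$

**Theorem 1.** *Suppose that solving $O_0$ and $O_1$ gives $C_1<0$. Let $\mathcal D$ be compact, let $s,r>0$ satisfy (7), and apply the controller $\mathbf u=\epsilon\mathbf u_1$ to the system (3). If $0<\epsilon\le1/s$, then every closed-loop trajectory confined to $\mathcal D$ satisfies*

$$\bar\Phi\le C_0+\epsilon C_1+\epsilon^2r. \tag{8}$$

*In particular, for any $\kappa\in(0,1)$, every such trajectory satisfies*

$$\bar\Phi\le C_0+\epsilon\kappa C_1<C_0\qquad\text{if}\quad 0<\epsilon<\epsilon_\kappa:=\min\left\{\frac1s,\ \frac{(1-\kappa)|C_1|}{r}\right\}. \tag{9}$$

*Proof.* See Appendix A.

Statement (9) is Theorem 1 of [5], with an explicit value of $\epsilon_\kappa$. The remarks below describe the scope of the proof and are not used in it.

**Remark 1.** Optimality plays no role, and (6) is needed only on $\mathcal D$. The theorem therefore holds for any feasible solutions with $C_1<0$. It also holds when the inequalities are enforced only on a ball containing $\mathcal D$.

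**Remark 2.** In [4] the cost is a polynomial $\Phi(\mathbf x,\mathbf u)$ independent of $\epsilon$. Then $\Phi_0=\Phi(\mathbf x,0)$, and $\partial_{\mathbf u}\Phi(\mathbf x,0)\mathbf u_1$ replaces $\mathbf u_1^T\Psi\mathbf u_1$ in (5). The remainder $R$ gains the term

$$\epsilon^{-2}\big(\Phi(\mathbf x,\epsilon\mathbf u_1)-\Phi(\mathbf x,0)-\epsilon\,\partial_{\mathbf u}\Phi(\mathbf x,0)\mathbf u_1\big),$$

which is a polynomial in $(\mathbf x,\epsilon)$. The same proof applies if we take $s\ge1$ and let $r$ bound $R$ on $\mathcal D\times[0,1]$. This term is also printed in Appendix A of [5], but for the cost (4) it should be omitted, since the whole penalty is already contained in $\epsilon F_1$.

**Remark 3.** Suppose that no multiplier is available, and one knows only that, on $\mathcal D$, $F_0\le0$ everywhere and $F_1\le0$ where $F_0=0$. A constant multiplier can then be found in the manner of the Finsler–Debreu lemma [8, 9]. Put $\eta=(1-\kappa)|C_1|/2$. On the compact set $\{\mathbf x\in\mathcal D:F_1\ge\eta\}$ we have $F_0<0$, so $F_1/|F_0|\le\lambda$ there for some $\lambda>0$. Hence $F_1-\eta\le-\lambda F_0$ on all of $\mathcal D$. This is (6) with $S_0=-\lambda$ and with $C_1+\eta$ in place of $C_1$. Thus (8) again gives $\bar\Phi\le C_0+\epsilon\kappa C_1$, now for $0<\epsilon\le\min\{1/\lambda,\eta/r\}$.

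## 4 More general case

Section 4 of [5] extends the formal expansion, without stating a theorem, to systems of the form

$$\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf G(\mathbf x)\mathbf u+\mathbf H(\mathbf x)\dot{\mathbf u}, \tag{10}$$

with polynomial $\mathbf H$. Put $\mathbf K=\mathbf H\,d\mathbf u_1/d\mathbf x$ and $\mathbf g=\mathbf G\mathbf u_1+\mathbf K\mathbf f$. The problems $O_0$ and $O_1$ are as before, except that $\mathbf g$ replaces $\mathbf G\mathbf u_1$ in (5). Below, $\|\cdot\|$ is the Euclidean operator norm.

**Corollary 1.** *With this change, Theorem 1 holds for the system (10), provided that (7) is replaced by*

$$S_0\ge-s,\qquad2\|\mathbf K\|\le s,\qquad2\,|\mathbf g|\,|\nabla V_1+\mathbf K^T\nabla V_0|\le r\qquad\text{on }\mathcal D.$$

*Proof.* See Appendix B.

## 5 Illustrative example

### 5.1 Problem formulation and controller design

For $\gamma\in\{0,1\}$ consider

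$$\dot x=-x+u,\qquad\dot y=-y+\gamma\,xy^5(2-xy^2)\,u,\qquad\Phi=(x-1)^2+y^2+\frac{u^2}{\epsilon}.$$

Substitution in (5) shows that $F_0\equiv F_1\equiv0$ for

$$V_0=\tfrac12(x^2+y^2)-2x,\qquad C_0=1,$$

$$V_1=x+\gamma\left(\tfrac27xy^6-\tfrac1{10}x^2y^8\right),\qquad u_1=1,\qquad C_1=-1.$$

With $S_0=0$, these are optimal solutions for any prescribed degrees that admit them. Indeed, at the origin the constraint of $O_0$ forces $C_0\ge1$, and that of $O_1$ forces $C_1\ge u_1(0)^2-2u_1(0)\ge-1$. The resulting controller is $u=\epsilon$.

### 5.2 Sharpness of the bound

Let $\gamma=0$. Every trajectory tends to $(\epsilon,0)$, so

$$\bar\Phi=(\epsilon-1)^2+\epsilon=1-\epsilon+\epsilon^2.$$

For $\epsilon\le1$ we may take $\mathcal D$ to be the closed disc of radius 2 about the origin, with $s=r=1$. Then (8) is an equality. Formula (9) gives $\epsilon_\kappa=1-\kappa$, and the bound $\bar\Phi\le1-\kappa\epsilon$ fails for every larger $\epsilon$. The value $\kappa=1$ is not admissible for any $\epsilon>0$.

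### 5.3 Need for uniform boundedness

Let $\gamma=1$ and fix any $\epsilon>0$. Then $x(t)$ tends monotonically to $\epsilon$. With $q=xy^2$,

$$y\dot y=-y^2+\epsilon y^4q(2-q),$$

so $y\dot y\le-y^2$ unless $0<q<2$.

While $x\le0$, $|y|$ cannot grow, so the solution continues to a time $t_1$ with $x(t_1)>0$. From then on $x\ge\delta:=\min\{x(t_1),\epsilon\}$, and $|y|$ decreases whenever $y^2\ge2/\delta$. The solution therefore exists for all $t\ge0$. Eventually $\epsilon/2\le x\le2\epsilon$, after which $y\dot y\le-y^2$ whenever $y^2\ge4/\epsilon$. Thus all trajectories are confined to the compact rectangle

$$\epsilon/2\le x\le2\epsilon,\qquad y^2\le4/\epsilon .$$

Nevertheless, $(\epsilon,\epsilon^{-1/2})$ is an equilibrium of the closed loop, and on it

$$\bar\Phi=(\epsilon-1)^2+\frac1\epsilon+\epsilon\ge2>C_0 .$$

Hence the set $\mathcal D$ cannot be allowed to depend freely on $\epsilon$, whichever proof is used.

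## 6 Conclusion

For trajectories confined to a fixed compact set, the small-feedback theorem of [5] follows from the single inequality (1), without any decomposition of the phase space. The admissible range of $\epsilon$ is given explicitly by $C_1$, $\kappa$ and one-sided bounds on two polynomials, $S_0$ and $\mathbf G\mathbf u_1\cdot\nabla V_1$, both known once $O_1$ has been solved. With adjusted constants, the same argument covers systems that depend on $\dot{\mathbf u}$.

## Appendix A: Proof of Theorem 1

Put $V=V_0+\epsilon V_1$. Along a closed-loop trajectory, (3)–(5) give the exact identity

$$\begin{aligned}
\dot V+\Phi&=(\mathbf f+\epsilon\mathbf G\mathbf u_1)\cdot(\nabla V_0+\epsilon\nabla V_1)+\Phi_0+\epsilon\,\mathbf u_1^T\Psi\mathbf u_1\\
&=C_0+\epsilon C_1+(F_0+\epsilon F_1)+\epsilon^2R.
\end{aligned} \tag{11}$$

On $\mathcal D$ we have $R\le r$ and $1+\epsilon S_0\ge1-\epsilon s\ge0$. By (6),

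$$F_0+\epsilon F_1\le(1+\epsilon S_0)F_0\le0 .$$

Hence $\dot V+\Phi\le C_0+\epsilon C_1+\epsilon^2r$ on $\mathcal D$, and averaging as in (2) gives (8). If $\epsilon<\epsilon_\kappa$, then $\epsilon r<(\kappa-1)C_1$, which turns (8) into (9). ∎

## Appendix B: Proof of Corollary 1

For $\mathbf u=\epsilon\mathbf u_1$ we have $\mathbf H\dot{\mathbf u}=\epsilon\mathbf K\dot{\mathbf x}$, so (10) reads $(\mathbf I-\epsilon\mathbf K)(\dot{\mathbf x}-\mathbf f)=\epsilon\mathbf g$. On $\mathcal D$ we have $\epsilon\|\mathbf K\|\le1/2$, so this equation has the unique solution $\dot{\mathbf x}=\mathbf f+\epsilon\mathbf h$, where

$$\mathbf h=\mathbf g+\epsilon\mathbf K\mathbf h,\qquad|\mathbf h|\le2|\mathbf g|.$$

Expanding $\dot V=(\mathbf f+\epsilon\mathbf h)\cdot(\nabla V_0+\epsilon\nabla V_1)$ shows that $\dot V+\Phi$ equals the last line of (11), with

$$R=\mathbf h\cdot(\nabla V_1+\mathbf K^T\nabla V_0)\le r.$$

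The rest of Appendix A applies unchanged. ∎
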